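\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newcommand{\alarm}{\mathsf{alarm}}

\title{\LARGE{Exact Consensus and Coordination with Fixed-Size Packets\\ over Packet-Dropping Directed Links}\\
\Large{Four Bits with One Leader, $\Theta(\log m)$ Bits with up to $m$ Leaders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large packets must be for exact average consensus and resource coordination over strongly connected directed networks whose links drop packets and carry no acknowledgments. Each node broadcasts one packet per round, knows its in- and out-degree, and can tell its incoming links apart. A packet arrives in the same round or never. The drops are arbitrary, except that every link delivers infinitely often. The standard remedy for drops is to broadcast running sums, which grow without bound. We show that if one node is designated as a leader, then four-bit packets suffice on every such network, whatever its size. The reason is a finite-state protocol under which every link carries an infinite bit stream with only finitely many errors; the arithmetic performed on top of it uses unbounded memory. If the number of leaders is only known to lie between $1$ and $m$, the least packet size of a deterministic algorithm lies between $\log_2(m+1)$ and $2\log_2(m+1)+2$ bits. Without leaders, on networks of at most $N$ nodes, it is $\log_2N\pm O(1)$ bits. If the nodes may randomize and fail with probability $\delta\le 1/N$, it is $\Theta(\min\{\log N,\log\log(1/\delta)\})$ bits. The lower bounds use adversarial drops, and they hold for algorithms with unbounded memory and a common clock.
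\end{abstract}

\section{Introduction}

Many tasks in multicomponent systems reduce to computing a ratio of two sums whose terms are scattered over a network. Averaging the readings of a group of sensors is one example, and sharing a demand among generators with different capacities is another. When the links are directed and reliable, the ratio can be obtained from two linear iterations run in parallel \cite{KDG}. When links drop packets, the difficulty is that a sender cannot learn what was lost, because there may be no link in the reverse direction.

Dom\'{i}nguez-Garc\'{i}a, Hadjicostis and Vaidya \cite{DHV1,DHV2,HVD} overcame this difficulty by letting each node broadcast the running sum of all the mass it has sent. One delivered packet then makes up for all earlier drops. They proved almost sure convergence under independent drops. Later work covers asynchronous updates and bounded bursts of drops \cite{Bof,Su,SOP}, and bursts whose length grows slowly \cite{OPS}. In these algorithms the packets carry real numbers that grow with time. The resulting risk of overflow is one motivation for the schemes in \cite{HARQ1,HARQ2}, which rely on feedback channels. Exact averaging with finite packets is possible over reliable directed links \cite{LMS}, and finite automata can compute rounded averages over reliable bidirectional links \cite{HOT}. Randomized algorithms that propagate minima use finite packets, but return an approximation \cite{CBL}.

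In this paper we ask how short the packets can be if one insists on the exact answer, pure broadcast, and no feedback channel. We assume no statistics for the drops and no bound on the length of a burst. The obstacle is easy to describe. A node that reuses a finite set of symbols will send some symbol infinitely often, and a link may deliver only that symbol. Coding and time-outs do not prevent this. The sender must at times hold a symbol until it has evidence, obtained through the rest of the network, that its receivers have advanced. Such waiting can in turn deadlock the network.

We show that one designated node, which we call a leader, resolves this conflict on every strongly connected network, with four-bit packets. The leader drives a clock that is copied down a tree. A node that cannot keep up with the clock on all its incoming links raises an alarm. Its out-neighbors then begin to wait for it, while it stops waiting for others. This rule keeps the waiting relation acyclic, and we prove that it leaves only finitely many errors on each link. The running sums are then sent over these links one bit at a time. Leaders are already present in the resource coordination problem of \cite{DHV1}, where an external agent hands the demand to a few of the nodes. With up to $m$ such nodes, our packets have $2\log_2m+O(1)$ bits, and we prove that $\log_2(m+1)$ bits are necessary. Thus the packet size is governed by the number of leaders and not by the size of the network. For networks without leaders we find the deterministic packet size up to an additive constant. We also show that randomization with success probability $1-1/N$ reduces it from order $\log N$ to order $\log\log N$, and no further.

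Several ingredients have well-known ancestors. Holding a symbol until it is echoed is the idea of the alternating bit protocol \cite{BSW}, and the clock driven by a leader is modeled on Dijkstra's token ring \cite{Dij}. The way in which alarms reorder the nodes resembles the link reversal of Gafni and Bertsekas \cite{GB}, which needs bidirectional links. Our deterministic protocol without leaders is a synchronizer \cite{Awe}, analyzed through the cycle invariant of marked graphs \cite{CHEP}. The lower bounds combine Angluin's symmetry argument \cite{Ang} with the Milliken--Taylor theorem \cite{Mil,Tay}. Repeated symbols also underlie the lower bounds of Wang and Zuck for transmission between two parties \cite{WZ}. We know of no earlier algorithm that achieves exact averaging in our model with packets of bounded size.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} describes the algorithm and states the main results. Section~\ref{sec:link} analyzes the link protocol, and Section~\ref{sec:conv} establishes convergence with and without leaders. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:end} lists what remains open.

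\section{Preliminaries}\label{sec:prelim}

This section describes the communication model and the problem. Logarithms are to base $2$.

\subsection{Network Communication Model}

The network is a fixed, strongly connected directed graph with node set $\mathcal V$, where $n=|\mathcal V|\ge2$, and without self-loops. Node $j$ has the set of in-neighbors $\mathcal N_j^-$ and out-degree $\mathcal D_j^+$. Some nodes may be marked as \emph{leaders}.

In each round $k=0,1,\dots$, every node broadcasts one symbol from an alphabet of size $M$; the \emph{packet size} is $\log M$ bits. Each link either delivers the symbol in that round or drops it. A drop pattern is \emph{fair} if every link delivers in infinitely many rounds. Independent drops with a fixed positive delivery probability, as in \cite{DHV1}, are fair almost surely. Given a fair pattern, we cut time into consecutive intervals, called \emph{epochs}, in each of which every link delivers at least once.

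As in \cite{DHV1}, a receiver knows on which link a packet arrived. For this it uses a private numbering of its incoming links, which is not counted in the packet size. The symbol and the estimate that a node produces are arbitrary functions of its input, its mark, its two degrees, the round number, and everything it has received, including the arrival rounds. All nodes use the same functions. In a \emph{randomized} algorithm these functions also depend on a private seed, and the seeds are independent and identically distributed.

\subsection{Consensus and Coordination with Finite Packets}

Node $j$ holds real inputs $a_j$ and $b_j>0$. An execution \emph{succeeds} if the estimate of every node converges to
\[
\theta=\frac{\sum_ja_j}{\sum_jb_j}.
\]

\subsubsection{Average Consensus Problem} This is the case $b_j=1$ for all $j$.

\subsubsection{Resource Coordination Problem} Node $j$ can supply an amount between $\pi_j^{min}$ and $\pi_j^{max}>\pi_j^{min}$. An external agent splits a feasible demand among the nodes that it contacts. Let $a_j$ be the share handed to $j$ (zero if $j$ is not contacted) minus $\pi_j^{min}$, and let $b_j=\pi_j^{max}-\pi_j^{min}$. Then the amounts $\pi_j^{min}+\theta b_j$ respect the limits and meet the demand \cite{DHV1}. The contacted nodes serve as leaders.

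\smallskip
Let $M_m$ be the least alphabet size of a deterministic algorithm that succeeds on every network with at least one and at most $m$ leaders, for all inputs and all fair patterns. No bound on $n$ is given to this algorithm.

Let $M(N,\delta)$ be the least alphabet size of a randomized algorithm with the following property. For every network with at most $N$ nodes and no leaders, and for all inputs, there is a set of seed values of probability at least $1-\delta$ on which the algorithm succeeds under all fair patterns. The drops may therefore depend on the seeds.

\section{Running-Sum Algorithm with Fixed-Size Packets}\label{sec:alg}

The algorithm has two layers. The upper layer at each node generates a stream of data bits on demand. The lower layer, or link protocol, broadcasts this stream and produces a decoded stream for each incoming link. We call the link protocol \emph{eventually reliable} in an execution if the following holds. Every node generates infinitely many bits, and on every link the generated and decoded streams coincide after a finite prefix is removed from each, every remaining bit being decoded after it is generated.

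\subsection{Link Protocol}\label{sec:protocol}

Let $K=m+1$, and let $[x]\in\{0,\dots,K-1\}$ denote the residue of $x$ modulo $K$. The leaders are awake from the start and are called \emph{roots}. Every other node starts asleep and broadcasts a special symbol, which receivers ignore. When it first receives a different symbol, it wakes up and takes a sender of such a symbol as its \emph{parent}.

Node $j$ maintains a \emph{clock} $c_j$ and a \emph{progress counter} $u_j$, both in $\{0,\dots,K-1\}$, a symbol $s_j\in\{0,1,\alarm\}$, and a \emph{wait set} $W_j\subseteq\mathcal N_j^-$. For each $i\in\mathcal N_j^-$ it stores the last received values $\hat c_{ji}$ and $\hat u_{ji}$. Initially $W_j$ is empty and all other variables are $0$. In each round an awake node broadcasts $(c_j,u_j,s_j)$ and then performs the following steps in order.

\begin{enumerate}
\item \emph{Reception.} For each packet $(c,u,s)$ received from a node $i$: if $c<\hat c_{ji}$ and $s\ne\alarm$, append $s$ to the decoded stream of that link. In either case, set $\hat c_{ji}\leftarrow c$ and $\hat u_{ji}\leftarrow u$.

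\item \emph{Wait set.} If $s_j=\alarm$, set $W_j\leftarrow\emptyset$. Otherwise, add to $W_j$ every node from which $\alarm$ was received in this round.

\item \emph{Clock.} If $j$ is not a root, let $p$ be its parent. Record an \emph{overrun} if
\[
[c_j+1-u_j]+[\hat c_{jp}-c_j]\ge K,
\]
and then, in either case, set $c_j\leftarrow\hat c_{jp}$.

\item \emph{Progress.} Node $j$ is \emph{blocked} if
\begin{align}
u_j&=[\hat c_{ji}+1] &&\text{for some } i\in\mathcal N_j^-,\quad\text{or}\label{block1}\\
u_j&=\hat u_{ji} &&\text{for some } i\in W_j.\label{block2}
\end{align}
If $j$ is not blocked, set $u_j\leftarrow[u_j+1]$. If $j$ is a root, set $c_j\leftarrow u_j$.

\item \emph{Slot.} If $c_j$ is now smaller than at the start of the round, a new \emph{slot} begins and $s_j$ is reassigned. It becomes $\alarm$ if an overrun has been recorded since its last assignment, and the next data bit otherwise.
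\end{enumerate}

The alphabet has $3K^2+1$ symbols, which is $13$ when $m=1$. The protocol stores $O(\log K)$ bits per incoming link. It uses neither the round number nor the out-degree.

\subsection{Running-Sum Iteration}\label{sec:iteration}

The data stream of node $j$ is a sequence of \emph{frames}, each describing a pair of rational numbers $(\mu_j,\sigma_j)$. The pair is written as a binary string, each bit $x$ is sent as $x0$, and the frame ends with $110$. The pattern $110$ then occurs only at the ends of frames. A receiver cuts its decoded stream after each occurrence of $110$ and ignores pieces that are not valid frames. It stores the last pair $(\hat\mu_{ji},\hat\sigma_{ji})$ obtained from each in-neighbor $i$, initially $(0,0)$.

When node $j$ starts its $t$th frame, it chooses rationals satisfying
\begin{equation}\label{iter}
\Big|\mathcal D_j^+\mu_j-a_j-\sum_{i\in\mathcal N_j^-}\hat\mu_{ji}\Big|\le t^{-2},\qquad
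\Big|\mathcal D_j^+\sigma_j-b_j-\sum_{i\in\mathcal N_j^-}\hat\sigma_{ji}\Big|\le t^{-2}.
\end{equation}
Its estimate is $\mu_j/\sigma_j$ (or $0$ if $\sigma_j=0$). These are running sums in the sense of \cite{DHV1}: the total mass sent equals the initial mass plus the total mass received. Written in this way, they form an asynchronous Jacobi iteration \cite{BT}, and a wrong frame is simply overwritten by the next one.

\smallskip
\textbf{\textit{Main Results:}} We shall prove the following two theorems.

\begin{theorem}\label{thm:leaders}
For every $m\ge1$,
\[
m+1\le M_m\le3(m+1)^2+1 .
\]
The upper bound is achieved by the algorithm above. In particular, with one leader, four-bit packets suffice on every network and under every fair pattern.
\end{theorem}

\begin{theorem}\label{thm:noleaders}
Let $N\ge4$ and $0\le\delta<1/2$, and write $M=M(N,\delta)$.
\begin{enumerate}
\item[(i)] $M\le N+2$, and this bound is achieved by a deterministic algorithm.
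\item[(ii)] If $\delta>0$, then $M\le3\,(\lceil\log N\rceil+1)(\lceil\log(3/\delta)\rceil+1)^2$.
\item[(iii)] $M\ge2$, and either $M>N/2$ or $\delta\ge M^{-4M^2}$.
\end{enumerate}
Consequently $N/2<M(N,0)\le N+2$ and, uniformly for $0<\delta\le1/N$,
\begin{equation}\label{law}
\log M(N,\delta)=\Theta\big(\min\{\log N,\ \log\log(1/\delta)\}\big).
\end{equation}
\end{theorem}

\subsection{Example}

Take $K=2$ and the links $1\to2$, $2\to1$, $2\to3$ and $3\to2$, with node $1$ as the leader. Suppose that link $3\to2$ delivers only packets with $c_3=0$. Then $u_2$ stays at $1$ by \eqref{block1}. Node $2$ still echoes the clock, so the root keeps running, and the link delivers regularly while conveying no data.

Node $2$ is now overrun, and it raises an alarm. The root adds node $2$ to its wait set and, by \eqref{block2}, stops at $c_1=u_1=1$. All clocks settle at $1$, and fairness forces link $3\to2$ to deliver the value it was suppressing. In a larger network, a node that waits may itself be overrun and forget its wait set. The next section shows that this cannot go on forever.

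\section{Analysis of the Link Protocol}\label{sec:link}

Fix an execution with a fair pattern and arbitrary data bits. We use only the following property of the roots and parents.

\smallskip
\noindent\textbf{(F)} From some round on, all nodes are awake, and the roots and parents do not change. There are between $1$ and $m=K-1$ roots, and following parents from any node leads to a root.

\smallskip
The wake-up rule guarantees (F). Every node wakes up, by fairness and strong connectivity, and it does so later than its parent. We fix a round $k_0$ that lies at least one full epoch after (F) begins to hold.

\subsection{Absence of Deadlock}

\begin{lemma}\label{lem:acyclic}
At the end of every round, the links $i\to j$ with $i\in W_j$ contain no directed cycle.
\end{lemma}

\begin{IEEEproof}
Let $h_j$ be the last round so far in which $j$ broadcast $\alarm$, with $h_j=-1$ if there is none. If $i\in W_j$, then $j$ received $\alarm$ from $i$ in some round $k$, and $j$ has not broadcast $\alarm$ in round $k$ or later. Packets are not delayed, so $h_i\ge k>h_j$. Thus $h$ decreases strictly along these links.
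\end{IEEEproof}

\begin{lemma}\label{lem:live}
In any $nK+1$ consecutive epochs after round $k_0$, the clock of some root changes.
\end{lemma}

\begin{IEEEproof}
Suppose that no root clock changes during these epochs. By induction on the depth in the forest, after $n-1$ epochs every clock equals the clock of its root and stays constant. From then on no new slot begins, so every $s_j$ is constant. After one more epoch, $\hat c_{ji}=c_i$ on every link and the wait sets are constant.

By \eqref{block1}, each $u_j$ can now advance at most $K-1$ more times. Among the remaining $n(K-1)+1$ epochs there is therefore one in which no $u_j$ changes. In Step 4 of its last round, $\hat u_{ji}=u_i$ on every link and every node is blocked.

Start at a root $A$. As long as the current node $j$ satisfies \eqref{block2} for some $i\in W_j$, move to that node $i$. The value of $u$ does not change along this walk, and the walk ends by Lemma~\ref{lem:acyclic}. Its last node satisfies \eqref{block1} for some in-neighbor, whose clock equals that of a root $B$. Hence
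\[
c_A=u_A\equiv c_B+1\pmod K .
\]
Iterating the map $A\mapsto B$ leads to a cycle of $r$ roots, with $1\le r\le m$. Summing the congruences around this cycle gives $r\equiv0\pmod K$, which is impossible because $K=m+1$.
\end{IEEEproof}

\subsection{Finiteness of the Errors}

To each of the variables $c_j,u_j,\hat c_{ji},\hat u_{ji}$ we attach an integer \emph{total}, denoted by $C_j,U_j,\hat C_{ji},\hat U_{ji}$. The total equals the variable at the end of round $k_0$, and it increases by $[x'-x]$ whenever the variable changes from $x$ to $x'$. It is therefore nondecreasing and congruent to the variable modulo $K$. Node $j$ begins a new slot exactly when $\lfloor C_j/K\rfloor$ increases, and this quantity increases by one at a time. Let $C^*$ be the largest clock total of a root. By Lemma~\ref{lem:live}, $C^*\to\infty$.

A \emph{wrap} on link $i\to j$ is a pair of consecutive deliveries between which $C_i$ has increased by $K$ or more. Let $w_{ji}$ be the number of wraps on this link since round $k_0$. Let $o_j$ be the number of overruns of $j$ since round $k_0$, so that $o_j=0$ for a root. All quantities are evaluated at the ends of rounds. In this subsection, $O(1)$ denotes a quantity that is bounded in time, by a bound that may depend on the execution.

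\begin{lemma}\label{lem:ineq}
For every node $j$ and every $i\in\mathcal N_j^-$,
\begin{align}
C_j&\le C^*+O(1),\label{e1}\\
U_j&=C_j-Ko_j+O(1),\label{e2}\\
U_j&\le \hat C_{ji}+O(1)\le C_i-Kw_{ji}+O(1).\label{e3}
\end{align}
If $i\in W_j$ from some round on, then also
\begin{equation}\label{e4}
U_j\le U_i+O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $C_i$ increases by $\Delta$ between consecutive deliveries, then $\hat C_{ji}$ increases by $[\Delta]$. We have $[\Delta]\le\Delta$ always, and $[\Delta]\le\Delta-K$ at a wrap. This gives the second inequality in \eqref{e3}. In the same way, $\hat U_{ji}\le U_i+O(1)$. A node with parent $p$ has $C_j=\hat C_{jp}\le C_p+O(1)$, which gives \eqref{e1} by induction on the depth.

Choose a multiple $L$ of $K$ such that $U_j\le\hat C_{ji}+1+L$ at the end of round $k_0$. The right side never decreases. The left side increases in unit steps, and by \eqref{block1} it cannot increase when equality holds. So the inequality persists, which proves the first part of \eqref{e3}. If $i$ stays in $W_j$, the same argument with \eqref{block2} gives $U_j\le\hat U_{ji}+O(1)$, and \eqref{e4} follows.

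For a root, \eqref{e2} holds because $C_j=U_j$. For any other node, consider $z=[c_j+1-u_j]$. If Step 3 increases $C_j$ by $\Delta$, then $z$ increases by $\Delta-K$ at an overrun and by $\Delta$ otherwise. In Step 4, $U_j$ can increase only if $z\ne0$, by \eqref{block1} applied to the parent, and then $z$ decreases by one. Hence $C_j-U_j-Ko_j-z$ is constant, which gives \eqref{e2}.
\end{IEEEproof}

\begin{theorem}\label{thm:link}
In every execution with a fair pattern in which (F) holds, there are finitely many alarms and finitely many wraps, and the link protocol is eventually reliable. After $t$ epochs, every link has decoded at least $t/\big(mK(nK+1)\big)-O(1)$ bits.
\end{theorem}

\begin{IEEEproof}
Let $A$ be any root for which the set $T$ of rounds with $C_A=C^*$ is infinite. At least one such root exists. Define
\[
S=\{j\in\mathcal V:\ C^*-U_j\text{ is bounded above on }T\}.
\]
Then $A\in S$. We show that $S$ contains the in-neighbors of each of its members.

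Let $j\in S$ and $i\in\mathcal N_j^-$. By \eqref{e1} and \eqref{e2}, $o_j$ is bounded on $T$. It is nondecreasing and $T$ is infinite, so $j$ has finitely many overruns. Also $C_j\ge U_j-O(1)$ is unbounded, so $j$ begins infinitely many slots. It follows that $j$ eventually stops broadcasting $\alarm$. From then on, no node leaves $W_j$.

Next, \eqref{e3} and \eqref{e1} give, on $T$,
\[
C^*-O(1)\le U_j\le C_i-Kw_{ji}+O(1)\le C^*-Kw_{ji}+O(1).
\]
Hence link $i\to j$ has finitely many wraps, and
\begin{equation}\label{e5}
C_i\ge C^*-O(1)\quad\text{on }T.
\end{equation}
In particular, $i$ begins infinitely many slots. After the last wrap, $\lfloor C_i/K\rfloor$ increases by at most one between consecutive deliveries. Thus $j$ receives a packet from every sufficiently late slot of $i$.

If $i$ has finitely many overruns, then $i\in S$ by \eqref{e2} and \eqref{e5}. Otherwise infinitely many slots of $i$ carry $\alarm$. Node $j$ receives a packet from one of them after its own last alarm. Then $i$ enters $W_j$ for good, and $i\in S$ by \eqref{e4}.

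By strong connectivity, $S=\mathcal V$. The conclusions drawn above therefore apply to every node and link: there are infinitely many slots, finitely many alarms, and finitely many wraps. If $C_i$ increases by less than $K$ between two deliveries, then $\lfloor C_i/K\rfloor$ increases if and only if the residue $c_i$ decreases. So Step 1 eventually appends exactly one bit for each slot of $i$, namely the data bit of that slot. This is eventual reliability.

Finally, every sufficiently late round belongs to the set $T$ of some root $A$ as above. By \eqref{e3}, $\hat C_{ji}\ge C^*-O(1)$ in all rounds. The number of decoded bits is $\hat C_{ji}/K-O(1)$, and Lemma~\ref{lem:live} gives $C^*\ge t/\big(m(nK+1)\big)-O(1)$.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

We first show that any eventually reliable link protocol yields the exact ratio. We then give two such protocols for networks without leaders.

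\subsection{Convergence of the Running-Sum Iteration}

\begin{lemma}\label{lem:conv}
If the link protocol is eventually reliable, then under iteration \eqref{iter} we have $\mu_j/\sigma_j\to\theta$ at every node.
\end{lemma}

\begin{IEEEproof}
Every node generates infinitely many frames. Once a receiver has passed the end of a frame inside the correct part of its decoded stream, it obtains all later frames of that link in order. So only finitely many of the pairs ever stored are not true frames. We call these pairs exceptional, and include the initial pairs among them.

Define $(\Lambda x)_j=\mathcal D_j^+x_j-\sum_{i\in\mathcal N_j^-}x_i$. Then $\Lambda=(I-P)\,\mathrm{diag}(\mathcal D_j^+)$, where $P$ is irreducible and column stochastic. By the Perron--Frobenius theorem, the kernel of $\Lambda$ is spanned by a positive vector $\xi$, and its range consists of the vectors with zero sum. Choose $\eta$ with $\Lambda\eta=a-\theta b$. To a pair $(\mu,\sigma)$ generated by node $j$, or stored as coming from node $j$, assign
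\[
\phi=\frac{\mu-\theta\sigma-\eta_j}{\xi_j},\qquad\psi=\frac{\sigma}{\xi_j}.
\]
The weights $\gamma_{ji}=\xi_i/(\mathcal D_j^+\xi_j)$, $i\in\mathcal N_j^-$, are positive and sum to one. By \eqref{iter}, the $t$th frame of node $j$ satisfies
\begin{equation}\label{avg}
\phi=\sum_{i\in\mathcal N_j^-}\gamma_{ji}\hat\phi_{ji}+O(t^{-2}),\qquad
\psi=\sum_{i\in\mathcal N_j^-}\gamma_{ji}\hat\psi_{ji}+\frac{b_j}{\mathcal D_j^+\xi_j}+O(t^{-2}),
\end{equation}
where hats refer to the stored pairs.

List the frames of all nodes in the order of their creation. Each stored pair is either exceptional or an earlier frame, and the error terms in \eqref{avg} are summable over the list. By induction along the list, $|\phi|$ is bounded and $\psi$ is bounded below.

Let $\lambda$ be the limit inferior of $\psi$ along the list. Every exceptional pair and every individual frame is eventually overwritten. Hence \eqref{avg} gives $\lambda\ge\lambda+\min_jb_j/(\mathcal D_j^+\xi_j)$, so $\lambda=+\infty$. Thus $\sigma_j\to\infty$, and
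\[
\frac{\mu_j}{\sigma_j}-\theta=\frac{\xi_j\phi+\eta_j}{\sigma_j}\longrightarrow0 .
\]
\end{IEEEproof}

Theorem~\ref{thm:link} and Lemma~\ref{lem:conv} prove the upper bound in Theorem~\ref{thm:leaders}.

\subsection{Randomized Algorithm without Leaders}

The link protocol tolerates several roots. It is therefore enough to use the standard device of drawing geometric ranks, without resolving ties.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noleaders}(ii)]
Let $H=\lceil\log N\rceil$, $m=\lceil\log(3/\delta)\rceil$ and $K=m+1$. Node $j$ draws $G_j$ with $\Pr\{G_j\ge t\}=2^{-t}$ for $t=0,1,\dots$, and takes $\min\{G_j,H\}$ as its rank. All nodes start awake and as roots, and they append their current rank to every packet. A node that receives a rank larger than its own adopts the largest rank received. Before performing Steps 1--5, it ceases to be a root and takes a sender of that rank as its parent. No other variable is reset. The alphabet has $3(H+1)K^2$ symbols.

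Under any fair pattern, every node eventually holds the largest initial rank. The final roots are the nodes that held it initially, and every other node obtained it later than its final parent. So (F) holds whenever at most $m$ nodes have the largest initial rank. In that case Theorem~\ref{thm:link} and Lemma~\ref{lem:conv} apply to all fair patterns.

Let $Z_t$ be the number of nodes with $G_j\ge t$. If more than $m$ nodes have the largest rank, then either $Z_H>m$, or the sequence $Z_0,Z_1,\dots$ jumps from a value $z>m$ directly to $0$. The first event has probability at most
\[
\binom{n}{m+1}N^{-(m+1)}\le\frac1{(m+1)!}\le2^{-m}.
\]
The sequence $Z_t$ is a nonincreasing Markov chain. When it leaves the value $z\ge1$, it goes to $0$ with probability $2^{-z}/(1-2^{-z})\le2^{1-z}$. The second event therefore has probability at most $\sum_{z>m}2^{1-z}=2^{1-m}$. The total is at most $3\cdot2^{-m}\le\delta$.
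\end{IEEEproof}

\subsection{Deterministic Algorithm without Leaders}

Theorem~\ref{thm:noleaders}(i) follows from Lemma~\ref{lem:conv} and the next lemma with $\ell=N$.

\begin{lemma}\label{lem:cycles}
For each $\ell\ge2$ there is a deterministic link protocol with $\ell+2$ symbols, using no leaders, with the following property. If every link of the network lies on a directed cycle of length at most $\ell$, the protocol is eventually reliable under every fair pattern.
\end{lemma}

\begin{IEEEproof}
Node $j$ encodes its data as a sequence $v_j(0),v_j(1),\dots$ in which any $\ell+1$ consecutive symbols are distinct. The first $\ell+1$ symbols are fixed. For $p>\ell$, exactly two symbols differ from the previous $\ell$, and one of them is $v_j(p-\ell-1)$. The node uses this one for the data bit $0$ and the other one for the data bit $1$.

On each incoming link $e$, the node \emph{accepts} the first symbol received, and then every symbol that differs from the previous one received. Let $r_e$ be the number of accepted symbols. Node $j$ broadcasts $v_j(p_j)$, where $p_j$ is the minimum of $r_e$ over its incoming links. From the $(\ell+2)$nd accepted symbol on, it decodes $0$ if the symbol equals the one accepted $\ell+1$ places earlier, and $1$ otherwise.

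Let $q_e$ be the index of the last symbol delivered on $e$, initially $-1$. Accepted symbols have increasing indices, so $r_e\le q_e+1$. For a directed cycle $\Gamma$,
\[
\sum_{e=(i\to j)\in\Gamma}\big((p_i-q_e)+(q_e+1-r_e)\big)\le\sum_{(i\to j)\in\Gamma}(p_i+1-p_j)=|\Gamma|.
\]
Both terms in each summand on the left are nonnegative. Hence $p_i-q_e\le\ell$ and $q_e+1-r_e\le\ell$ on every link, at all times. By the first inequality, a delivered symbol with a new index differs from the previous one, and so is accepted. By the second, at most $\ell$ indices are ever skipped on a link. It remains to show that every $p_j$ tends to infinity.

On each link $e=(i\to j)$ we have $p_j\le r_e\le p_i+1$. If one $p_j$ is bounded, then all the $p_j$ and $r_e$ are bounded, and they reach final values, each at least $1$. Every node $j$ has an incoming link whose final $r_e$ equals the final $p_j$. Following such links backwards gives a cycle. Let $i$ be a node of this cycle whose index reaches its final value last, say at the end of round $k$, and let $e=(i\to j)$ be its outgoing link in the cycle. By the end of round $k$, $p_j$ is final, and therefore so is $r_e$. But the symbol with the final index of $i$ is sent only after round $k$, and it is eventually delivered and accepted. This increases $r_e$, a contradiction.
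\end{IEEEproof}

\section{Lower Bounds on the Packet Size}\label{sec:lower}

The lower bounds use directed rings. We first choose delivery times that deprive the nodes of any benefit from the round number or from repeated deliveries. We then use a repeated symbol to bring the ring to a standstill.

For nonempty finite sets of integers, write $F<F'$ if $\max F<\min F'$. We use the following result without proof.

\begin{theorem}[Milliken \cite{Mil}, Taylor \cite{Tay}]\label{thm:MT}
Let $\mathcal L$ be an infinite set of nonnegative integers and let $R\ge1$. Suppose that the tuples $F_1<\dots<F_R$ of nonempty finite subsets of $\mathcal L$ are colored with finitely many colors. Then there are nonempty finite sets $B_1<B_2<\cdots$ contained in $\mathcal L$ such that all tuples $F_1<\dots<F_R$ whose members are finite unions of sets $B_t$ have the same color.
\end{theorem}

The \emph{type} $\tau$ of a node on a ring consists of its inputs, its mark and its seed. Its \emph{record} is the finite partial map that assigns to each round with a delivery the symbol received. The \emph{reduction} of a word is obtained by replacing each maximal run of equal letters by one letter.

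\begin{lemma}\label{lem:ramsey}
Fix an algorithm with a finite alphabet, a finite set of types, and $R\ge1$. There are nonempty finite sets of rounds $B_1<B_2<\cdots$, called blocks, and functions $g_\tau$ with the following properties. Each $g_\tau$ is defined on the words whose reduction has length at most $R$, and it depends only on the reduction. Let $\alpha_1\cdots\alpha_p$ be such a word, possibly empty, and let $t_1<\dots<t_p<t$. Suppose that a node of type $\tau$ receives $\alpha_l$ in every round of $B_{t_l}$, for $l=1,\dots,p$, and receives nothing else up to the end of $B_t$. Then it broadcasts $g_\tau(\alpha_1\cdots\alpha_p)$ in every round of $B_t$.
\end{lemma}

\begin{IEEEproof}
Let $f_\tau(h,k)$ be the symbol sent in round $k$ by a node of type $\tau$ whose record before round $k$ is $h$. There are countably many pairs $(\tau,h)$. By a diagonal argument, there is an infinite set of rounds along which each $f_\tau(h,\cdot)$ is eventually equal to a constant $f_\tau(h)$.

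From this set choose $k_1<k_2<\cdots$ successively, so that $f_\tau(h,k_t)=f_\tau(h)$ for all $\tau$ and all of the finitely many records $h$ supported on $\{k_1,\dots,k_{t-1}\}$. Let $\mathcal L=\{k_1,k_2,\dots\}$. A node that receives only in rounds of $\mathcal L$ then sends $f_\tau(h)$ in each round of $\mathcal L$, where $h$ is its current record.

Color a tuple $F_1<\dots<F_R$ of subsets of $\mathcal L$ by the following finite table. For each type $\tau$ and each word $\beta_1\cdots\beta_r$ with $0\le r\le R$, the table lists $f_\tau(h)$, where $h$ assigns $\beta_l$ to all rounds of $F_l$ for $l\le r$. Take the blocks given by Theorem~\ref{thm:MT}. Define $g_\tau$ of a word as the entry of the common table for its reduction.

For a record as in the statement, let $F_l$ be the union of the blocks that carry the $l$th run of $\alpha_1\cdots\alpha_p$. Complete these sets to an $R$-tuple with later blocks. This tuple has the common color, which proves the claim.
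\end{IEEEproof}

Now let $M\ge2$ and $Q=M^{M+3}+1$. For $v=1,\dots,Q$, \emph{cell} $v$ consists of two nodes joined by a link $X_v\to Y_v$. Node $X_v$ has input $a=v/Q$, node $Y_v$ has input $a=0$, and both have $b=1$. For Theorem~\ref{thm:leaders} the nodes $X_v$ are the leaders, and for Theorem~\ref{thm:noleaders} there are no leaders. A sequence of distinct cells defines a directed ring, in which the $Y$ node of each cell has a link to the $X$ node of the next cell, cyclically.

\begin{lemma}\label{lem:ring}
For every algorithm with $M\ge2$ symbols and every choice of seeds for the $2Q$ nodes, there are a ring of $r$ distinct cells, with $2\le r\le M$, and a fair pattern under which the execution does not succeed.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:ramsey} to the types of the $2Q$ nodes, with $R=M+1$. For a cell with nodes $X$ and $Y$, let $y_0$ be the value of $g_Y$ on the empty word, and define
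\[
x_s=g_X(y_0\cdots y_{s-1}),\qquad y_s=g_Y(x_1\cdots x_s),\qquad 1\le s\le M+1 .
\]
There are at most $M^{M+2}$ possible sequences $(y_0,\dots,y_{M+1})$, so some $M+1$ cells share the same one. We use only these cells.

Two of the symbols $y_0,\dots,y_M$ are equal, say $y_t=y_{t+r}$ with $r\ge1$ and $t+r\le M$. If $r=1$, then $x_{t+2}=x_{t+1}$ and $y_{t+2}=y_{t+1}$, because $g_X$ and $g_Y$ depend only on reductions. In that case we replace $r$ by $2$. Thus
\begin{equation}\label{repeat}
y_t=y_{t+r},\qquad2\le r\le M,\qquad t+r\le M+1 .
\end{equation}

Form a ring from any $r$ of these cells, and number them $1,\dots,r$ along the ring. We say that a cell \emph{takes part in sweep} $s$ if the link into its $X$ node delivers in all rounds of $B_{2s-1}$ and its internal link delivers in all rounds of $B_{2s}$. There are no other deliveries. No $Y$ node receives during an odd block and no $X$ node receives during an even block. Hence all delivered symbols are given by Lemma~\ref{lem:ramsey}.

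Let cell $i$ take part in sweeps $1,\dots,t+i$ and in all sweeps after $t+r$. This pattern is fair.

If cell $i$ takes part in a sweep $s\le t+i$, then its predecessor has taken part in all of the sweeps $1,\dots,s-1$. This includes the case $i=1$, where the predecessor is cell $r$. By induction on $s$, cell $i$ receives $y_{s-1}$ in sweep $s$, passes its own $x_s$ along its internal link, and afterwards sends $y_s$.

After sweep $t+r$, therefore, cell $i$ has last received $y_{t+i-1}$ and is sending $y_{t+i}$. For $i\ge2$, the predecessor is sending the very symbol that cell $i$ last received. By \eqref{repeat}, the same is true for $i=1$. By induction, in each later sweep every node receives its last symbol again. The reduction of its received word does not change, and neither does the symbol that it sends in the blocks where its outgoing link delivers.

The $X$ node of cell $1$ thus receives $y_{s-1}$ in sweep $s$ for $s\le t+1$, nothing in sweeps $t+2,\dots,t+r$, and $y_t$ in every later sweep. This does not depend on which cells occupy the other positions. Since $r+1\le M+1$, we can replace cell $r$ by an unused cell with the same sequence. The estimates of the $X$ node of cell $1$ are the same in the two rings, but the values of $\theta$ differ. At least one of the two executions does not succeed.
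\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorems~\ref{thm:leaders} and \ref{thm:noleaders}]
If $M=1$, then under a fixed pattern the estimates of a node do not depend on the inputs of the other nodes. On a two-node network, such an algorithm cannot succeed with probability greater than $1/2$ for two different inputs of the other node. So $M\ge2$ in both theorems.

If $2\le M\le m$, the ring in Lemma~\ref{lem:ring} has between $2$ and $m$ leaders. Hence $M_m\ge m+1$.

If $2\le M\le N/2$, every ring of at most $M$ cells has at most $N$ nodes. The number of these rings is at most
\[
\sum_{r=2}^MQ^r\le2Q^M\le M^{M^2+4M+1}\le M^{4M^2}.
\]
Draw the $2Q$ seeds independently. For each ring, the seeds for which some fair pattern causes a failure lie in an event of probability at most $\delta$. By Lemma~\ref{lem:ring}, these events cover all outcomes. Hence $\delta\ge M^{-4M^2}$, which proves Theorem~\ref{thm:noleaders}(iii).

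The last inequality implies $4M^3\ge\log(1/\delta)$. Therefore
\[
\log M\ge\min\Big\{\log N-1,\ \tfrac13\big(\log\log(1/\delta)-2\big)\Big\},
\]
and also $\log M\ge1$. For $\delta\le1/N$, parts (i) and (ii) give $\log M\le\min\{\log(N+2),\,3\log\log(1/\delta)+O(1)\}$. Together these prove \eqref{law}.
\end{IEEEproof}

\begin{remark}
The proof does not rely on inputs of infinite precision, since it uses only $Q+1$ input values. It is also unchanged if each of the $2Q$ nodes is given its own identifier as part of its type. Distinct identifiers from a sufficiently large set therefore do not replace a leader.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

We have shown that exact consensus and coordination over directed links with arbitrary fair drops need neither acknowledgments nor growing packets. Four bits suffice with one leader, and order $\log m$ bits are necessary and sufficient with up to $m\ge2$ leaders. Without leaders, the packet size is $\log N\pm O(1)$ bits for deterministic algorithms, and it is of order $\log\log N$ for algorithms that succeed with probability $1-1/N$.

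The link protocol is finite-state, but the running sums above it occupy a growing amount of memory. Theorem~\ref{thm:link} bounds the long-run throughput. We have not bounded the number of errors, nor given a convergence rate for the estimates. Lemma~\ref{lem:acyclic} uses the fact that packets are not delayed. The lower bounds use adversarial patterns, which may depend on the seeds, and they do not apply to independent drops.

Two questions about packet size remain open. One is the factor of two between the bounds on $\log M_m$. The other is whether, without leaders, a constant packet size suffices for a constant failure probability.

\end{document}
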